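# Sequential Subspace Optimization with Fletcher–Reeves Weights: Acceleration without Parameters or Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sequential Subspace Optimization (SESOP) method of Narkiss and Zibulevsky is worst-case optimal for smooth convex functions and reduces to conjugate gradients on quadratics. Unlike conjugate gradients, it does not turn strong convexity into an accelerated linear rate. We repair this by weighting the past gradients with their inverse squared norms and adding an average of the past iterates. The resulting method minimizes exactly over four directions and uses no parameters, tests or restarts.

Let $f$ be convex with an $L$-Lipschitz gradient, and let all points of inaccuracy at most $u$ lie within distance $D(u)$ of the solution set. The method reaches inaccuracy $\epsilon$ in $O\big(\sum_u D(u)\sqrt{L/u}\big)$ iterations, where $u$ runs over the dyadic levels between $\epsilon$ and the initial inaccuracy. In high dimension we prove a matching lower bound for every growth function with $D(u)\ge 6\sqrt{u/L}$. For $\mu$-strongly convex functions the count is $O(\sqrt{L/\mu})$ per halving of the inaccuracy.

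The same weights give a global result for the classical Fletcher–Reeves method with exact line search and no restarts. If $f$ is also $\mu$-strongly convex with an $M$-Lipschitz Hessian, then from any starting point each halving takes $O\big((1+\delta)^5\sqrt{L/\mu}\big)$ iterations. Here $\delta=M\sqrt{f(x_0)-f^*}/\mu^{3/2}$, and some positive power of $\delta$ is unavoidable.

## 1 Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is smooth and convex, and $n$ is so large that only a few vectors can be stored. For quadratic $f$, the conjugate gradient (CG) method [6] needs no constants of the problem and is never restarted. One run has both the optimal rate $O(k^{-2})$ and the optimal linear rate $\exp(-ck/\sqrt\kappa)$, where $\kappa=L/\mu$ is the condition number. We ask whether a method with a fixed number of directions can behave in this way on non-quadratic functions.

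### 1.1 Subspace methods and restarts

Nemirovski [12] isolated three properties of CG that suffice for the rate $O(k^{-2})$:

1. The gradient $g_k=\nabla f(x_k)$ is orthogonal to $x_k-x_0$.
2. It is orthogonal to a weighted sum of the earlier gradients.
3. Each step decreases $f$ at least as much as a gradient step.

SESOP [11] enforces these properties by subspace minimization, with weights prescribed in advance. It also searches along the last step, in order to coincide with CG on quadratics. Narkiss and Zibulevsky observed that for $f(x)=\varphi(Ax)+\psi(x)$ such an iteration needs only two matrix-vector products, however accurately the subproblem is solved. We adopt their cost model and count exact subspace minimizations.

The linear rate has been harder to obtain. The related method of [16] attains it when $\mu$ is supplied. Kuruzov, Dorofeev and Gasnikov [8] recently proved that SESOP needs $\Omega(\kappa\log(1/\epsilon))$ iterations in the worst case. Their bound covers any bounded window of past steps and gradients, together with finitely many sums whose weights are prescribed and grow subexponentially. The parameter-free remedies in [7], [8] either use $O(\log k)$ directions, or keep a bounded number of directions and lose a prefactor polynomial in $\kappa$.

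Another approach is to restart an accelerated method. With known constants this gives the optimal rates for functions that grow like a power of the distance to the solution set [13]. With unknown constants, a grid search [20] or parallel copies [19] cost logarithmic factors. Outer loops with progress tests avoid this loss in important cases, such as quadratic growth and strong convexity [1], [9]. These schemes have the advantage that they do not need exact subspace minimization.

Less is known about classical nonlinear CG. The Fletcher–Reeves (FR) method [4] converges with exact line search [21], and restarts give it a fast local rate [2]. Without restarts it can be very slow [18]. Its worst case on smooth strongly convex functions is studied in [14], [3], where no acceleration is found.

### 1.2 Fletcher–Reeves weights

It has been known since [6] that the CG recurrence $d_k=-g_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}d_{k-1}$ can be summed:

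$$d_k=-\|g_k\|^2\sum_{i=0}^k\frac{g_i}{\|g_i\|^2}. \tag{2}$$

The CG direction is therefore itself a sum of Nemirovski's type. Its weights increase as fast as the method converges, so old gradients are forgotten at a rate set by the problem. We use these weights in SESOP. Levy [10] used them earlier to adapt to smoothness without acceleration, and their sum appears in Zoutendijk's convergence proof [21].

We obtain three results.

- With four directions, the method keeps the rate $O(k^{-2})$ and adapts to every growth function (Theorem 1). In particular it has the accelerated linear rate with absolute constants. This removes both the logarithmic memory and the polynomial prefactor of [8].
- For every growth function with $D(u)\ge6\sqrt{u/L}$, this complexity is optimal up to an absolute constant (Theorem 2). Storing all gradients, or knowing the growth function, can improve the worst case only by that constant.
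- If $f$ is strongly convex and its Hessian is Lipschitz, the single direction (2) already gives the $\sqrt\kappa$ dependence from every starting point (Theorem 3). This is the unmodified FR method. The price is a factor polynomial in a measure of nonlinearity that does not involve $L$ or $n$.

Section 2 presents the algorithm and its analysis, Section 3 the lower bound, and Section 4 the FR method. Conclusions follow in Section 5.

## 2 SESOP with Fletcher–Reeves weights

Throughout, $f$ is convex and differentiable, with minimum $f^*$ and nonempty solution set $X^*$. We write

$$\epsilon_k=f(x_k)-f^*,\qquad \Delta_k=\epsilon_k-\epsilon_{k+1},\qquad \rho_k=\operatorname{dist}(x_k,X^*).$$

### 2.1 Construction of subspace structure

Define

$$w_k=\frac1{\|g_k\|^2},\qquad S_k=\sum_{i=0}^k w_i,\qquad t_k=\sum_{i=0}^k w_ig_i, \tag{3}$$

with $S_{-1}=0$ and $t_{-1}=0$. Define also the average of the iterates

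$$y_k=\frac1{S_k^2}\sum_{i=0}^k\big(S_i^2-S_{i-1}^2\big)x_i. \tag{4}$$

The search space $V_k$ is any linear subspace that contains

$$g_k,\qquad t_k,\qquad x_k-y_k,\qquad x_k-x_0. \tag{5}$$

### 2.2 Algorithm summary

Start from $x_0$, with $y_{-1}=x_0$. For $k=0,1,\dots$:

1. Compute $g_k$, and stop if it is zero.
2. Set $S_k=S_{k-1}+w_k$ and $t_k=t_{k-1}+w_kg_k$.
3. Set $y_k=x_k+(S_{k-1}/S_k)^2(y_{k-1}-x_k)$.
4. Find
$$x_{k+1}\in\operatorname{argmin}\{f(x):\ x\in x_k+V_k\}. \tag{6}$$

We assume that the minimum in (6) is attained, as it is whenever $X^*$ is bounded. If the method stops, all later inaccuracies are taken to be zero.

**Implementation notes:**

1. **Quadratic functions.** If $f$ is a strictly convex quadratic and $V_k$ is spanned by (5), the method is CG. By induction, $x_k+V_k$ lies in the affine Krylov space over which CG minimizes, and by (2) it contains the next CG point.
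2. **Cost.** Five vectors are stored: $x_0,x_k,y_k,t_k,g_k$. For $f(x)=\varphi(Ax)+\psi(x)$ one also stores their images under $A$, as in [11, Section 3]. An iteration then needs one product with $A^T$ for the gradient, and the product $Ag_k$.
3. **Other directions.** Previous steps, preconditioned gradients or any other vectors may be added to $V_k$. The bounds of this section remain valid.

### 2.3 Complexity analysis

Fix $E\ge\epsilon_0$. A *growth function* is a positive nondecreasing function $D$ on $(0,E]$ such that $D(u)/u$ is nonincreasing. We say that $f$ has growth $D$ if

$$f(x)-f^*\le u\ \Longrightarrow\ \operatorname{dist}(x,X^*)\le D(u),\qquad 0<u\le E. \tag{7}$$

The smallest $D$ satisfying (7) has both monotonicity properties. For the second, move $x$ towards its projection on $X^*$ and use convexity. This smallest $D$ is finite whenever $X^*$ is bounded.

Put $u_j=2^{-j}E$, $D_j=D(u_j)$, and

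$$T_L(\epsilon)=\sum_{j\ge0:\ u_j>\epsilon}D_j\sqrt{L/u_j}. \tag{8}$$

Let $N(\epsilon)$ be the number of indices $k$ with $\epsilon_k>\epsilon$.

**Theorem 1** *Let $f$ be convex with an $L$-Lipschitz gradient, and let the iterates be generated by (3)–(6).*

*(a) With $R=\operatorname{dist}(x_0,X^*)$,*
$$\epsilon_k\le\frac{32LR^2}{(k+1)^2}.$$

*(b) If $f$ has growth $D$, then for every $\epsilon>0$,*
$$N(\epsilon)\le165\,T_L(\epsilon).$$

*(c) If $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ whenever $f(x)\le f(x_0)$, and $\kappa=L/\mu$, then*
$$\epsilon_k\le8\,\epsilon_0\exp\Big(-\frac{k}{19\sqrt\kappa}\Big).$$

For example, if $f-f^*\ge\mu\operatorname{dist}(\cdot,X^*)^r$ with $r>2$, part (b) gives $\epsilon_k=O(k^{-2r/(r-2)})$.

**Proof of Theorem 1** The gradient $g_{k+1}$ is orthogonal to $V_k$, and $V_k$ contains $x_{k+1}-x_k$. Moreover, $x_{k+1}-y_{k+1}$ is a multiple of $x_{k+1}-y_k$. Hence for all $k\ge0$,

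$$g_k\perp t_{k-1},\qquad g_k\perp x_k-y_k,\qquad g_k\perp x_k-x_0. \tag{9}$$

Since $w_k^2\|g_k\|^2=w_k$, the first relation gives

$$\|t_k\|^2=S_k. \tag{10}$$

We use three propositions. The first bounds the number of iterations in terms of $S_k$. The other two bound $S_k$, and they do not use the Lipschitz condition.

**Proposition 1** *Let $I$ be a finite set of iterations with largest element $k$, and let $0<\epsilon_i\le u$ for $i\in I$. Then*

$$|I|^2\le S_k\sum_{i\in I}\|g_i\|^2\le 2LuS_k. \tag{11}$$

**Proof of proposition** The first inequality is Cauchy–Schwarz. Since $g_i\in V_i$, we have $\|g_i\|^2\le2L\Delta_i$, and the decreases $\Delta_i$ for $i\in I$ sum to at most $u$. ■

For $s\in(S_{i-1},S_i]$ put $\hat\epsilon(s)=\epsilon_i$ and $\hat\rho(s)=\rho_i$.

**Proposition 2** *For $S=S_k$,*

$$\frac{\epsilon_kS^3}{3}\ \le\ \int_0^S s^2\hat\epsilon(s)\,ds\ \le\ 4\sqrt S\int_0^S s\,\hat\rho(s)\,ds. \tag{12}$$

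**Proof of proposition** The first inequality holds because the $\epsilon_i$ are nonincreasing. For the second we adapt Nemirovski's argument, as presented in [11], so that the reference solution moves with the iterates.

Let $p_i$ be the projection of $x_i$ on $X^*$, and let $b_i=S_i^2-S_{i-1}^2$. The point $\bar p_j=S_j^{-2}\sum_{i\le j}b_ip_i$ belongs to the convex set $X^*$. By convexity of $f$ and (9),

$$\epsilon_j\le\langle g_j,x_j-\bar p_j\rangle=\langle g_j,y_j-\bar p_j\rangle=S_j^{-2}\sum_{i\le j}b_i\langle g_j,x_i-p_i\rangle.$$

Multiply by $w_jS_j^2$, sum over $j\le k$ and exchange the sums. By (10),

$$\sum_{j\le k}w_jS_j^2\epsilon_j\le\sum_{i\le k}b_i\langle t_k-t_{i-1},x_i-p_i\rangle\le2\sqrt{S_k}\sum_{i\le k}b_i\rho_i.$$

Finally, $w_jS_j^2\ge\int_{S_{j-1}}^{S_j}s^2ds$ and $b_i=2\int_{S_{i-1}}^{S_i}s\,ds$. ■

Divide the iterations into the levels $I_j=\{i:\ u_j/2<\epsilon_i\le u_j\}$.

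**Proposition 3** *If $f$ has growth $D$ and $k\in I_j$, then*

$$u_jS_k^{3/2}\le2^{11}\sum_{l=0}^j\frac{D_l^3}{u_l^2}. \tag{13}$$

**Proof of proposition** Let $S=S_k$, and let $Q$ be the middle term of (12). Doubling the second inequality of (12) and subtracting $Q$ gives

$$Q\le\int_0^S\Big(8\sqrt S\,s\,\hat\rho(s)-s^2\hat\epsilon(s)\Big)ds.$$

On the part of $(0,S]$ that belongs to level $l$, the integrand is at most $as-bs^2$, with $a=8\sqrt S D_l$ and $b=u_l/2$. That part contributes at most

$$\int_0^\infty(as-bs^2)_+\,ds=\frac{a^3}{6b^2}=\frac{2^{10}}3\,S^{3/2}\frac{D_l^3}{u_l^2}.$$

Only levels $l\le j$ occur, and $Q\ge u_jS^3/6$. ■

We now complete the proof of the theorem.

*Part (a).* Let $x^*$ be the solution nearest to $x_0$. By convexity and (9), $\epsilon_i\le\langle g_i,x_0-x^*\rangle$. Summing with weights $w_i$ and using (10) gives $S_k\epsilon_k\le R\sqrt{S_k}$, that is, $S_k\le R^2/\epsilon_k^2$.

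By (11), at most $\sqrt{8LR^2/u}$ iterations have $u\le\epsilon_i\le4u$. Summing over $u=4^j\epsilon_k$, $j\ge0$, we get $k+1\le2\sqrt{8LR^2/\epsilon_k}$.

*Part (b).* Multiply (13) by $\sqrt{u_j}$ and use the subadditivity of the cube root. For $k\in I_j$,

$$\sqrt{u_jS_k}\le2^{11/3}\sum_{l\le j}2^{-(j-l)/6}\frac{D_l}{\sqrt{u_l}}.$$

By (11),

$$|I_j|\le2^{25/6}\sum_{l\le j}2^{-(j-l)/6}D_l\sqrt{L/u_l}.$$

Sum over the levels with $u_j>\epsilon$, and note that $2^{25/6}/(1-2^{-1/6})<165$.

*Part (c).* Insert $\hat\rho\le\sqrt{2\hat\epsilon/\mu}$ in (12). Cauchy–Schwarz gives $Q\le4\sqrt{2S/\mu}\,\sqrt{SQ}$. Hence $Q\le32S^2/\mu$, and

$$\epsilon_kS_k\le96/\mu. \tag{14}$$

By (11), at most $\sqrt{192e^2\kappa}<38\sqrt\kappa$ iterations have $e^{-2}u<\epsilon_i\le u$. Therefore $k\le19\sqrt\kappa\,\big(\ln(\epsilon_0/\epsilon_k)+2\big)$, and the claim follows because $e^2<8$. ■

### 2.4 Hölder gradients and additional directions

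Since (12) does not depend on smoothness or on the other vectors in $V_k$, the analysis extends easily. The following statements are proved in Appendix A.

**Corollary 1** *Let $f$ be convex with $\|\nabla f(x)-\nabla f(x')\|\le L_\nu\|x-x'\|^\nu$, where $0<\nu\le1$. Let $f$ have growth $D(u)=(u/\mu)^{1/r}$ with $r>3/2$. Then, with $C_r$ depending only on $r$,*

$$N(\epsilon)\le C_r\sum_{j:\ u_j>\epsilon}\big(L_\nu D_j^{1+\nu}/u_j\big)^{2/(1+3\nu)}.$$

These are the rates obtained in [13] by restarts with known constants.

**Corollary 2** *Let $f$ be $\mu$-strongly convex with an $L$-Lipschitz gradient. Let $V_k$ contain also $x_k-\bar x_k$, where $\bar x_k=S_k^{-1}\sum_{i\le k}w_ix_i$. Then*

$$\epsilon_k\le23\sqrt\kappa\,\epsilon_0\,e^{-k/\sqrt\kappa}.$$

A fifth direction thus gives the exponent in the standard bound for Nesterov's method tuned with the true $\mu$ and $L$ [15].

**Corollary 3** *Let $f$ be convex with growth $D$, and suppose that for all $x,h$,*
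$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac12h^THh.$$
*Here $H$ is an unknown positive definite matrix with at most $m\ge1$ eigenvalues larger than $\lambda>0$. If $V_k$ contains also the $8m$ most recent gradients, then*

$$N(\epsilon)\le8m+467\,T_\lambda(\epsilon).$$

This quantifies the benefit of a larger subspace, a trade-off raised in [11]. For $f=\varphi(Ax)+\psi(x)$ one may take $H=L_\varphi A^TA+L_\psi I$, where $L_\varphi,L_\psi>0$ are Lipschitz constants of $\nabla\varphi,\nabla\psi$. Then $8m$ stored gradients remove the $m$ largest singular values of $A$ from the bound.

## 3 A lower bound for every growth function

For a nonconstant $f$ with an $L$-Lipschitz gradient, (7) forces $D(u)\ge\sqrt{2u/L}$. We require this inequality with a larger constant.

**Theorem 2** *Let $L,E>0$ and $0<\epsilon<E/2$. Let $D$ be a growth function with $D(u)\ge6\sqrt{u/L}$ on $(0,E]$. Consider a method of either of two types:*

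- *any method with $x_k\in x_0+\operatorname{span}\{g_0,\dots,g_{k-1}\}$;*
- *any deterministic method that sees only the values and gradients at its iterates.*

*There is a convex function in dimension at most $T_L(\epsilon)$, with an $L$-Lipschitz gradient, growth $D$ and $\epsilon_0\le E$, on which $\epsilon_k>\epsilon$ for all $k<T_L(\epsilon)/340$.*

The first type includes exact minimization over any number of past steps and gradients.

**Proof of Theorem 2** We smooth a maximum of affine functions, following [5]. The new point is to choose the pieces so that (7) holds at all levels at once. Take $x_0=0$.

*Choice of levels.* Put $N_j=D_j\sqrt{L/u_j}\ge6$, and let $J\ge0$ be the largest index with $u_{J+1}>\epsilon$. Since $N_{J+1}\le\sqrt2N_J$, we have $T_L(\epsilon)\le(1+\sqrt2)\sum_{l\le J}N_l$.

Call $j\le J$ *dominant* if $N_l\le2^{|l-j|/4}N_j$ for all $l\le J$. Given $l$, let $j\le J$ maximize $2^{-|l-j|/4}N_j$. The triangle inequality shows that $j$ is dominant, and clearly $N_l\le2^{-|l-j|/4}N_j$. Since $\sum_{i\in\mathbb Z}2^{-|i|/4}<11.6$,

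$$T_L(\epsilon)\le28.1\sum_{j\text{ dominant}}N_j. \tag{15}$$

Fix $u\in(0,E]$ and split the dominant indices into two groups.

- If $j_1$ is the first with $u_{j_1}\le u$, then for dominant $j\ge j_1$ we have $D_j\le2^{-(j-j_1)/4}D_{j_1}\le2^{-(j-j_1)/4}D(u)$.
- If $j_2$ is the last with $u_{j_2}>u$, then for dominant $j\le j_2$ we have $D_j/u_j\le2^{-(j_2-j)/4}D_{j_2}/u_{j_2}\le2^{-(j_2-j)/4}D(u)/u$.

Summing two geometric series,

$$\sum_{j\text{ dominant}}D_j^2\min(1,u/u_j)^2\le\frac{2D(u)^2}{1-2^{-1/2}}\le7D(u)^2. \tag{16}$$

*The function.* For each dominant $j$, in increasing order, take $n_j=\lfloor N_j/6\rfloor\ge N_j/12$ new coordinates. To the $m$-th of them, $m=0,\dots,n_j-1$, assign

$$a=u_j\Big(1-\frac m{2n_j}\Big),\qquad\gamma=\sqrt{\frac{Lu_j}{2n_j}}.$$

This gives pairs $(a_i,\gamma_i)$ for $i=1,\dots,n$. By (15), $T_L(\epsilon)/340\le n\le T_L(\epsilon)/6$. By construction,

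$$a_i-\gamma_i^2/L>\epsilon,\qquad a_i-\gamma_i^2/L\ge a_{i'}\quad\text{for } i'>i. \tag{17}$$

Let $B$ be the box $0\le z_i\le\xi_i:=a_i/\gamma_i$, and define

$$F(z)=\max_i\,(a_i-\gamma_iz_i),\qquad f(x)=\min_{z\in B}\Big\{F(z)+\frac L2\|x-z\|^2\Big\}.$$

As a Moreau envelope, $f$ is convex and has the $L$-Lipschitz gradient $L(x-z)$, where $z$ is the unique minimizing point. The minimum of $f$ is $0$, attained only at $\xi$. Also $f(0)\le a_1\le E$.

*Growth.* If $f(x)\le u$, then $\|x-z\|\le\sqrt{2u/L}\le\frac{\sqrt2}6D(u)$ and $0\le\xi_i-z_i\le\min(a_i,u)/\gamma_i$. By (16),

$$\|\xi-z\|^2\le\sum_{j\text{ dominant}}\frac{2n_j^2}{Lu_j}\min(u_j,u)^2\le\frac7{18}D(u)^2.$$

Since $\sqrt2/6+\sqrt{7/18}<1$, condition (7) holds.

*One coordinate per gradient.* Let $x$ be supported on the first $k<n$ coordinates. Then $z_{k+1}\le\gamma_{k+1}/L$, because otherwise a small decrease of $z_{k+1}$ would lower the minimized expression.

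By (17), $f(x)\ge F(z)>\epsilon$, and $F(z)\ge a_i$ for all $i>k+1$. Setting these coordinates of $z$ to zero therefore increases neither $F(z)$ nor $\|x-z\|$, so by uniqueness they vanish. Thus $\nabla f(x)$ is supported on the first $k+1$ coordinates. Induction proves the theorem for methods of the first type.

For the second type we use the rotation argument of [14]. Consider $f(U^Tx)$ on $\mathbb R^{2n}$, where $U$ has orthonormal columns $U_1,\dots,U_n$. This function satisfies the same hypotheses.

Once the method has produced $x_k$, choose $U_{k+1}$ orthogonal to $U_1,\dots,U_k$ and to $x_0,\dots,x_k$. Then $U^Tx_k$ is supported on the first $k$ coordinates. The value and gradient at $x_k$ depend only on the columns already chosen, so the construction is consistent. ■

## 4 Global acceleration of the Fletcher–Reeves method

We now keep only the direction $t_k$:

$$x_{k+1}=x_k-\sigma_kt_k,\qquad\sigma_k=\operatorname*{argmin}_\sigma f(x_k-\sigma t_k). \tag{18}$$

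By (2), this is the FR method with exact line search and no restarts. Of the three properties in Section 1.1, it enforces only the second. We show that a Lipschitz Hessian supplies substitutes for the other two.

**Theorem 3** *Let $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$, and let $\nabla^2f$ be $M$-Lipschitz in the operator norm. For an arbitrary starting point put $\delta=M\sqrt{\epsilon_0}/\mu^{3/2}$. Then, for $0<\epsilon<\epsilon_0$, the method (18) satisfies*

$$N(\epsilon)\le900\,\max(1,\delta)^5\sqrt{L/\mu}\ \Big\lceil\log_2\frac{\epsilon_0}\epsilon\Big\rceil. \tag{19}$$

The dependence on $L/\mu$ is optimal already for quadratics, where $\delta=0$ [14], [15]. Appendix B shows that the exponent $5$ cannot be replaced by any number below $3/4$.

**Proof of Theorem 3** Increase $M$ if necessary, so that $\delta\ge1$. The method is invariant under translation and under scaling of $x$ and $f$. We may therefore assume that

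$$x^*=0,\qquad\mu=M=1,\qquad E:=\epsilon_0=\delta^2\ge1.$$

Then $\|x_k\|\le\sqrt{2\epsilon_k}$. Exact line search gives $g_{k+1}\perp t_k$, so (10) holds and $\langle g_k,t_k\rangle=1$.

Let $A_k$ be the mean of the Hessian over the segment $[x_k,x_{k+1}]$. Then

$$g_k-g_{k+1}=\sigma_kA_kt_k,\qquad\sigma_k\,t_k^TA_kt_k=1. \tag{20}$$

Let $\ell_k=\sigma_k\sqrt{S_k}$ be the length of the step. By (20), $0<\sigma_kS_k\le1$, so $\ell_k\le S_k^{-1/2}$. Strong convexity and exact line search give $\ell_k^2\le2\Delta_k$.

The error bound of the trapezoidal rule reads

$$\big|2f(x')-2f(x)-\langle\nabla f(x)+\nabla f(x'),x'-x\rangle\big|\le\tfrac16\|x'-x\|^3.$$

Applying it to the segments $[x_k,x_{k+1}]$ and $[0,x_k]$, we obtain

$$|\sigma_k-2\Delta_k|\le\tfrac13\Delta_k\min\big(S_k^{-1/2},\sqrt{2\epsilon_k}\big),\qquad|2\epsilon_k-\langle g_k,x_k\rangle|\le\tfrac12\epsilon_k^{3/2}. \tag{21}$$

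The next two propositions replace the first property of Section 1.1.

**Proposition 4** *For all $k$, $\ \epsilon_k\sqrt{S_k}\le2E$.*

**Proof of proposition** Consider the auxiliary points

$$z_k'=x_k-2\epsilon_kt_{k-1},\qquad z_k=x_k-2\epsilon_kt_k=z_k'-2\epsilon_kw_kg_k.$$

The move from $z_k'$ to $z_k$ is Polyak's step [17] with doubled length. Since $\langle g_k,z_k'\rangle=\langle g_k,x_k\rangle\ge\epsilon_k$,

$$\|z_k\|^2=\|z_k'\|^2-4\epsilon_kw_k\big(\langle g_k,x_k\rangle-\epsilon_k\big)\le\|z_k'\|^2.$$

Further, $z_{k+1}'-z_k=(2\Delta_k-\sigma_k)t_k$, which by (21) has norm at most $\Delta_k/3$. As $z_0'=x_0$, it follows that $\|z_k\|\le\sqrt{2E}+E/3$. Therefore

$$2\epsilon_k\sqrt{S_k}=\|x_k-z_k\|\le2\sqrt{2E}+E/3\le4E.\qquad■$$

**Proposition 5** *For all $k$, $\ \sqrt{\epsilon_kS_k}\le q(\epsilon_k)$, where $q(u)=5E\min(1,u^{-1/2})$.*

**Proof of proposition** In view of Proposition 4, it suffices to prove $\sqrt{\epsilon_kS_k}\le5E$. We may assume that $P:=\epsilon_kS_k$ is the largest of the numbers $\epsilon_iS_i$, $i\le k$.

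The definitions give

$$\langle t_{i+1},x_{i+1}\rangle=\langle t_i,x_i\rangle-\sigma_iS_i+w_{i+1}\langle g_{i+1},x_{i+1}\rangle,$$
$$\epsilon_{i+1}S_{i+1}=\epsilon_iS_i-\Delta_iS_i+w_{i+1}\epsilon_{i+1}.$$

Summing these identities,

$$2P=\langle t_k,x_k\rangle+\sum_{i\le k}w_i\big(2\epsilon_i-\langle g_i,x_i\rangle\big)+\sum_{i<k}(\sigma_i-2\Delta_i)S_i.$$

Hence by (21),

$$2P\le\sqrt{2P}+\frac12\sum_{i\le k}w_i\epsilon_i^{3/2}+\frac13\sum_{i<k}\Delta_i\sqrt{S_i}.$$

Let $S(u)$ be the sum of the $w_i$ with $i\le k$ and $\epsilon_i\ge u$. By the choice of $P$ and Proposition 4, $S(u)\le\min(P/u,\,4E^2/u^2)$. Splitting the integral at $u=4E^2/P$,

$$\sum_{i\le k}w_i\epsilon_i^{3/2}=\frac32\int_0^\infty\sqrt u\,S(u)\,du\le12E\sqrt P.$$

Similarly,

$$\sum_{i<k}\Delta_i\sqrt{S_i}\le\int_0^E\sqrt{P/u}\,du=2\sqrt{PE}.$$

Thus $2\sqrt P\le\sqrt2+6E+\frac23\sqrt E\le10E$. ■

The last proposition replaces the third property. It rests on a quantity that the method conserves exactly on quadratics.

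**Proposition 6** *For all $k$, $\ \|g_k\|^2\le6001\,LE^3\sigma_k$.*

**Proof of proposition** Put $c_k=\langle g_k,g_{k+1}\rangle/\sigma_k$, so that $c_0=0$. By (20) and $A_k^2\preceq LA_k$, we have $\|g_k-g_{k+1}\|^2\le L\sigma_k$. Hence

$$\|g_k\|^2\le(L+2c_k)\,\sigma_k. \tag{22}$$

For $k\ge1$, use (20), the relation $t_k=t_{k-1}+w_kg_k$ and the line search conditions:

$$t_{k-1}^TA_kt_k=\frac{\langle t_{k-1},g_k-g_{k+1}\rangle}{\sigma_k}=w_kc_k,\qquad t_k^TA_{k-1}t_{k-1}=\frac{\langle t_k,g_{k-1}-g_k\rangle}{\sigma_{k-1}}=w_kc_{k-1}.$$

Since $A_{k-1}$ is symmetric,

$$c_k-c_{k-1}=\|g_k\|^2\,t_{k-1}^T(A_k-A_{k-1})t_k.$$

Comparing both matrices with $\nabla^2f(x_k)$ gives $\|A_k-A_{k-1}\|\le(\ell_k+\ell_{k-1})/2$. Also $\|g_k\|^2\le2L\epsilon_k$.

Write $q_i=q(\epsilon_i)$. Proposition 5 gives $\sqrt{\epsilon_kS_k}\le5E$ and $\sqrt{\epsilon_kS_{k-1}}\le\min(q_k,q_{k-1})$. Therefore

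$$|c_k-c_{k-1}|\le5EL\,(q_k\ell_k+q_{k-1}\ell_{k-1}).$$

We have $q(u)/\sqrt u\ge5$ for $u\le E$. So by (21),

$$\ell_i=\sigma_i\sqrt{S_i}\le2\Delta_i\sqrt{S_i}+\Delta_i/3\le3\Delta_iq_i/\sqrt{\epsilon_i}.$$

The function $q(u)^2/\sqrt u$ is decreasing, and we conclude that

$$c_k\le10EL\sum_iq_i\ell_i\le30EL\int_0^\infty\frac{q(u)^2}{\sqrt u}\,du=3000\,LE^3.$$

Substituting into (22) proves the proposition. ■

To finish, let $I$ be a finite set of iterations with $u/2<\epsilon_i\le u$, and let $k$ be its largest element. By (21), $\sum_{i\in I}\sigma_i\le u\,(2+\sqrt{2u}/3)$. By Proposition 5, $S_k\le2q(u/2)^2/u$. The first inequality of (11) and Proposition 6 give

$$|I|^2\le6001\,LE^3\cdot50E^2\min\Big(1,\frac2u\Big)\Big(2+\frac{\sqrt{2u}}3\Big)\le6001\cdot50\cdot\frac83\,LE^5.$$

Thus $|I|\le900\sqrt L\,\delta^5$. Summing over the dyadic levels proves (19). ■

## 5 Conclusions

SESOP was designed to combine the behavior of CG with worst-case optimality. With the weights that CG itself uses, four directions also adapt to the growth of the objective. For convex functions with a Lipschitz gradient, the number of exact subspace steps is optimal up to an absolute constant for every growth function covered by Theorem 2. The same viewpoint shows that the FR method has the $\sqrt\kappa$ dependence globally when $f$ is strongly convex with a Lipschitz Hessian.

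We have not optimized the constants or run numerical experiments, and we have not analyzed inexact subspace minimization. The best exponent of $\delta$ in Theorem 3 lies between $3/4$ and $5$ and remains open.

## Appendix

### A Proofs of the corollaries

**Proof of Corollary 1** For $r>3/2$ the terms in (13) increase geometrically. Hence $\sqrt{S_k}\le C_r'D_j/u_j$ for $k\in I_j$.

Put $\beta=1+1/\nu$. Line search along the gradient gives $\|g_i\|^\beta\le\beta L_\nu^{1/\nu}\Delta_i$. Let $I\subset I_j$ be finite, with largest element $k$. Comparing the power means of orders $-2$ and $\beta$ of the numbers $\|g_i\|$, $i\in I$, gives

$$|I|^{1/2+1/\beta}\le\sqrt{S_k}\,\big(\beta L_\nu^{1/\nu}u_j\big)^{1/\beta}.$$

Raise this to the power $1+\nu$ and use $\beta^{1/\beta}<2$:

$$|I|^{(1+3\nu)/2}\le(2C_r')^{1+\nu}L_\nu D_j^{1+\nu}/u_j.$$

Now sum over the levels. ■

**Proof of Corollary 2** We use the estimate sequence argument [15] with the weights $w_i$. Take $x^*=0$, and put $v_k=\bar x_k-t_k/(\mu S_k)$ and $\tau=w_k/S_k$. Then

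$$v_k=(1-\tau)v_{k-1}+\tau x_k-\tau g_k/\mu,$$

where the first term is absent for $k=0$. For $k\ge1$ we have $g_k\perp v_{k-1}-x_k$, as in (9). Strong convexity gives $\langle g_k,x_k\rangle\ge\epsilon_k+\frac\mu2\|x_k\|^2$. Expanding the square and using convexity of the squared norm,

$$S_k\|v_k\|^2\le S_{k-1}\|v_{k-1}\|^2-\frac2\mu w_k\epsilon_k+\frac{w_k}{\mu^2S_k}.$$

Hence $2\mu\sum_{i<k}w_i\epsilon_i\le1+\ln(S_{k-1}/S_0)$.

Let $\theta=\ln(\epsilon_0/\epsilon_k)$ and $a=\ln(192e\kappa)$. By (14) and $S_0\ge1/(2L\epsilon_0)$, the last right side is at most $\theta+a$. Also $\sum_{i<k}\|g_i\|^2/\epsilon_i\le2L\sum_{i<k}\Delta_i/\epsilon_i\le2L\theta$. By Cauchy–Schwarz,

$$k^2\le\kappa\,\theta(\theta+a)\le\kappa(\theta+a/2)^2.$$

The claim follows because $e^{a/2}<23\sqrt\kappa$. ■

**Proof of Corollary 3** Let $\Pi$ project on the eigenvectors of $H$ with eigenvalues above $\lambda$. Put $\pi_i=\|\Pi g_i\|^2/\|g_i\|^2$, with $\pi_i=0$ if $g_i=0$.

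Any $8m+1$ consecutive gradients are mutually orthogonal, so their $\pi_i$ sum to at most $m$. Call iteration $i$ *good* if $\pi_i+\pi_{i+1}\le1/2$. Then at least half of any $8m$ consecutive iterations are good.

We apply the co-coercivity inequality [15, Theorem 2.1.5] in the norm defined by $H$. Since $g_{i+1}$ is orthogonal to $g_i$ and to $x_{i+1}-x_i$, a good iteration satisfies

$$\Delta_i\ge\tfrac12(g_i-g_{i+1})^TH^{-1}(g_i-g_{i+1})\ge\frac{(1-\pi_i-\pi_{i+1})(\|g_i\|^2+\|g_{i+1}\|^2)}{2\lambda}\ge\frac{\|g_i\|^2}{4\lambda}.$$

So (11) holds for sets of good iterations, with $2\lambda$ in place of $L$. The proof of Theorem 1(b) shows that at most $165\sqrt2\,T_\lambda(\epsilon)$ good iterations have $\epsilon_i>\epsilon$. Finally, $N(\epsilon)$ is at most twice this number plus $8m$. ■

### B Dependence on $\delta$ in Theorem 3

The example is a variant of Powell's spiral [18]. For $K\ge1$ and $x\in\mathbb R^2$ let

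$$f(x)=\tfrac12\|x\|^2+\sqrt{\|x\|^2+K^{-2}}+h(x^{(1)}-1),$$

where $h\in C^2$ vanishes for $v\le0$ and $h''(v)=\min(v,1)$ for $v\ge0$. We may take $\mu=1$, $L=K+2$ and $M=O(K^2)$. Start at $x_0=(2,1)$, so that $\epsilon_0=O(1)$ and $\delta=O(K^2)$.

The gradient $g_0$ is a multiple of $x_0$ plus $(1/2,0)$, and $2<\|g_0\|<4$. Thus

$$\Omega:=|\det(x_0,t_0)|=\frac1{2\|g_0\|^2}>\frac1{32}.$$

The first search line passes at distance $1/(2\|g_0\|)<1$ from the origin. On any line that meets the unit disc, $f$ is minimized at the point nearest to the origin. So all $x_k$ with $k\ge1$ lie in this disc, where

$$g_k=\lambda_kx_k,\qquad\lambda_k=1+(\|x_k\|^2+K^{-2})^{-1/2}.$$

Consequently $|\det(x_k,t_k)|=\Omega$ for all $k$, and $\|x_{k+1}\|^2=\Omega^2/S_k$. For $k\ge1$ this gives

$$\frac{\|x_k\|^2}{\|x_{k+1}\|^2}=\frac{S_k}{S_{k-1}}=1+\frac1{\lambda_k^2\Omega^2}.$$

Hence $x_k\to0$, $\lambda_k\to K+1$, and $\epsilon_k/\epsilon_{k+1}\to1+(K+1)^{-2}\Omega^{-2}$. Each halving eventually takes at least $cK^2$ iterations, with $c>0$ absolute. A bound of $C\max(1,\delta)^\alpha\sqrt{L/\mu}$ iterations per halving therefore requires $2\alpha+\frac12\ge2$, that is, $\alpha\ge3/4$.
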